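# Extra-gradient and Optimistic Gradient Methods Are Optimal for Nonconvex-Linear Minimax Problems, and GDA Is Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known complexity bounds for the Extra-gradient (EG) and Optimistic Gradient Descent Ascent (OGDA) methods on nonconvex-concave problems have the same order as those for Gradient Descent Ascent (GDA). We show that EG and OGDA are polynomially faster than GDA when the objective is affine in the maximizing variable. With constant stepsizes and no other change, they find an $\epsilon$-stationary point in $O(\epsilon^{-3})$ iterations, down from $O(\epsilon^{-6})$. With a quadratic dual regularizer they need $O(\sqrt\kappa\,\epsilon^{-2})$ iterations. Both rates are optimal among deterministic first-order methods, up to absolute constants. On the same classes, GDA needs $\Omega(\epsilon^{-4})$ and $\Omega(\kappa\epsilon^{-2})$ iterations for every pair of constant stepsizes. We also determine how much optimism is needed. If the correction term of OGDA is multiplied by $\alpha\in[0,1]$, the optimal rates hold for every $\alpha>1/2$, and the GDA lower bounds hold for every $\alpha<1/2$.

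## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^m}\ \max_{y\in\mathcal Y}\ f(x,y),\tag{1}$$
where $\mathcal Y$ is closed and convex, and $f$ is smooth, concave in $y$ and possibly nonconvex in $x$. We write NC-C for this setting, and NC-SC when $f$ is strongly concave in $y$.

On convex-concave problems, EG and OGDA are provably faster than GDA. Mahdavinia, Deng, Li and Mahdavi [1] examined whether this remains true without convexity. They obtained $O(\epsilon^{-6})$ for NC-C and $O(\kappa^2\epsilon^{-2})$ for NC-SC, the rates known for GDA [2], and showed that these are tight for their stepsizes. They also noted that their experiments favored OGDA although their theory did not. Meanwhile the optimal rates, $\epsilon^{-3}$ and $\sqrt\kappa\,\epsilon^{-2}$, have been reached by more elaborate methods built around a proximal center [3–6].

Our starting point is a feature shared by the examples of [1]. Their hard instances, $h(x)y$ and $-\frac\ell2x^2+bxy-\frac\mu2y^2$, and their Wasserstein GAN objective all have the form
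$$f(x,y)=g(x)+\langle y,c(x)\rangle-\tfrac\mu2\|y\|^2,\qquad \mu\ge0.\tag{2}$$
This *nonconvex-linear* form also covers maxima of finitely many losses, distributionally robust learning, exact penalty functions and robust phase retrieval.

The analysis of [1], including its lower bounds, takes the dual stepsize of order $1/\ell$, where $\ell$ is the smoothness constant of $f$. For (2) this restriction is unnecessary. We show that the *ratio* of the two stepsizes controls accuracy, while the coupling restricts only their *product*. The dual stepsize can therefore be of order $1/\epsilon$, with a primal stepsize of order $\epsilon$. GDA cannot use this freedom, because its bias is proportional to the primal stepsize whatever the dual stepsize is.

| Algorithm | NC-C ($\mu=0$) | NC-SC ($\kappa=\ell/\mu$) |
|---|---|---|
| GDA, EG, OGDA [1, 2] | $O(\epsilon^{-6})$ | $O(\kappa^2\epsilon^{-2})$ |
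| Smoothed GDA [7–9] | $O(\epsilon^{-4})$ | $O(\kappa\epsilon^{-2})$ |
| Accelerated methods with a proximal center [5, 6] | $O(\epsilon^{-3})$ | $O(\sqrt\kappa\,\epsilon^{-2})$ |
| Any deterministic method ([5], Section 5) | $\Omega(\epsilon^{-3})$ | $\Omega(\sqrt\kappa\,\epsilon^{-2})$ |
| **EG, OGDA, any $\alpha\in(1/2,1]$** (Theorems 4.1, 4.2) | $O(\epsilon^{-3})$ | $O(\sqrt\kappa\,\epsilon^{-2})$ |
| **GDA, any $\alpha\in[0,1/2)$** (Theorems 5.1, 5.2) | $\Omega(\epsilon^{-4})$ | $\Omega(\kappa\epsilon^{-2})$ |

*Table 1: Gradient complexity on the class (2). Our results use the Moreau envelope criterion. The NC-SC entries of the first two rows are stated in the cited works for the gradient of the primal function, which is a stronger criterion.*

**Contributions.**

- We bound the complexity of EG and OGDA on every smooth NC-C and NC-SC problem in terms of separate primal, dual and coupling constants. On the class (2) the bounds match the oracle lower bound in all parameters, without logarithmic factors.
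- We prove lower bounds for GDA that hold for all constant stepsizes. To our knowledge, these give the first polynomial separation between EG/OGDA and GDA in the global complexity of nonconvex-concave problems.
- We analyze generalized OGDA with a common correction ratio in the NC-C setting, which [1] left open. Its complexity changes from $O(\epsilon^{-3})$ to $\Omega(\epsilon^{-4})$ as the ratio drops below $1/2$.
- Under a constraint qualification, we show that stepsizes independent of $\epsilon$ give $O(\epsilon^{-2})$ complexity and make the last iterate asymptotically stationary.

## 2 Related Work

**EG and OGDA.** The methods go back to Korpelevich [10] and Popov [11], and the projected form of OGDA used here is that of Malitsky and Tam [12]. Our Lemma A.1 extends the usual per-player regret inequality for optimistic methods [13]. Generalized OGDA was introduced in [14]. On unconstrained bilinear games, $\alpha=1/2$ is its stability threshold for small stepsizes; see [15] for exact conditions. Chae, Kim and Kim [16] show that two-timescale EG is locally stable at degenerate points that GDA avoids. That comparison is local and does not bound complexity.

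**Nonconvex-concave problems.** The best previous bound we know for unmodified GDA, EG or OGDA is $O(\epsilon^{-6})$ [1, 2, 9]. Smoothed GDA adds a proximal term centered at a moving average of the iterates, and its rate $\epsilon^{-4}$ is tight for the stepsizes considered in [9]. A similar average appears in our potential function, but not in the algorithms. The rate $\tilde O(\epsilon^{-3})$ was obtained in [3, 4], and the logarithms were removed in [5, 6]. Matching oracle lower bounds appear in [5, 6, 17]. We use the one in [5] and claim no new oracle lower bound.

**Linear dependence on the dual variable.** Restricting only the product of the stepsizes is standard for convex problems [18, 19]. Without convexity, the smoothed prox-linear method [20] attains $\tilde O(\epsilon^{-3})$. SAPD+ [21] obtains bounds in block constants of the same shape as ours by running a primal-dual method inside a proximal-point loop. Our results show that EG and OGDA need neither that loop nor an added dual regularizer. The Chambolle–Pock method in the weakly convex, strongly concave setting is studied in [22]. Discounted regret, our main tool, has been used for nonconvex minimization in [23].

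## 3 Problem setup and preliminaries

All norms are Euclidean. We write $z=(x,y)$, $\mathcal Z=\mathbb R^m\times\mathcal Y$ and $F=(\nabla_xf,-\nabla_yf)$. The projection onto $\mathcal Z$ is $\mathcal P$, and the primal function is $\Phi(x)=\max_{y\in\mathcal Y}f(x,y)$.

**Assumption 3.1.** For all $z,z'\in\mathcal Z$,
$$\begin{aligned}\|\nabla_xf(z)-\nabla_xf(z')\|&\le\ell_x\|x-x'\|+L\|y-y'\|,\\ \|\nabla_yf(z)-\nabla_yf(z')\|&\le L\|x-x'\|+\ell_y\|y-y'\|.\end{aligned}$$
Each $f(\cdot,y)$ is $\rho$-weakly convex, where $0<\rho\le\ell_x$. Each $f(x,\cdot)$ is $\mu$-strongly concave, where $\mu\ge0$. If $\mu=0$, then $\mathcal Y$ has diameter at most $D$. Finally, $\inf\Phi>-\infty$.

An $\ell$-smooth function satisfies the smoothness and weak convexity conditions with $\rho=\ell_x=\ell_y=L=\ell$. For (2) we can take $\ell_y=\mu$.

**Definition 3.2 (Stationarity).** Let $M(p)=\min_x\{\Phi(x)+\rho\|x-p\|^2\}$ be the Moreau envelope $\Phi_{1/2\rho}$. A point $x$ is *$\epsilon$-stationary* if $\|\nabla M(x)\|\le\epsilon$.

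Such a point lies within $\epsilon/(2\rho)$ of a point where $\Phi$ has a subgradient of norm at most $\epsilon$ [24].

**Lemma 3.3.** For every $p$, the function $f(x,y)+\rho\|x-p\|^2$ has a saddle point $(\hat x(p),\hat y(p))$. Moreover, $\nabla M(p)=2\rho(p-\hat x(p))\in\partial\Phi(\hat x(p))$, the map $\nabla M$ is $2\rho$-Lipschitz, and
$$M(p)\le f(x,\hat y(p))+\rho\|x-p\|^2\quad\text{for all }x.\tag{3}$$

*Proof.* The function is strongly convex in $x$. In $y$ it is either strongly concave or concave on a compact set. So a saddle point exists, its value is $M(p)$, and (3) follows. The gradient formula is in [24]. Put $a=p-p'$ and $b=\hat x(p)-\hat x(p')$. Weak convexity of $\Phi$ gives $2\rho\langle a-b,b\rangle\ge-\rho\|b\|^2$, which is equivalent to $\|a-b\|\le\|a\|$. ∎

### 3.1 The algorithms

Let $H=\operatorname{diag}(\eta_xI,\eta_yI)$ with $\eta_x,\eta_y>0$. Given $z_{-1},z_0\in\mathcal Z$ and a correction ratio $\alpha\in[0,1]$, generalized OGDA is
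$$z_{t+1}=\mathcal P\Big(z_t-H\big[F(z_t)+\alpha\big(F(z_t)-F(z_{t-1})\big)\big]\Big).\tag{OGDA$_\alpha$}$$
The case $\alpha=0$ is GDA, and $\alpha=1$ is OGDA. EG starts from $w_0=z_0$ and iterates
$$z_t=\mathcal P\big(w_{t-1}-HF(w_{t-1})\big),\qquad w_t=\mathcal P\big(w_{t-1}-HF(z_t)\big).\tag{EG}$$
Thus $z_t$ denotes the extrapolated point of EG, and for EG we put $z_{-1}=z_0$.

Let $\hat z=(\hat x,\hat y)=(\hat x(x_0),\hat y(x_0))$. We measure the initialization by
$$\Delta\ge M(x_0)-\inf\Phi+\rho\|x_0-x_{-1}\|^2,\qquad D_0^2=\|y_0-\hat y\|^2+\|y_0-y_{-1}\|^2.\tag{4}$$
With the usual choice $z_{-1}=z_0$, one can take $\Delta$ to be the envelope gap $\hat\Delta_\Phi$ of [1], or the larger gap $\Phi(x_0)-\inf\Phi$.

## 4 Main Results

In this section the algorithm is EG, or OGDA$_\alpha$ with $\alpha\in(1/2,1]$. Set $\omega=1$ for EG and $\omega=2\alpha-1$ otherwise. The stepsizes satisfy
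$$\max\big\{\eta_x\ell_x,\ \sqrt{\eta_x\eta_y}\,L,\ \eta_y\ell_y\big\}\le\frac{\omega}{40}.\tag{5}$$
For a prescribed ratio $r$, the largest admissible choice is
$$\eta_x=\frac{\omega}{40\max\{\ell_x,\ L\sqrt r,\ \ell_yr\}},\qquad\eta_y=r\eta_x.\tag{6}$$
The proofs are in Appendix A.

### 4.1 Nonconvex-strongly-concave minimax problems

**Theorem 4.1.** Suppose Assumption 3.1 holds with $\mu>0$, and use (6) with $r=8\rho/\mu$. Then
$$\sum_{t=1}^\infty\|\nabla M(x_t)\|^2\le\frac{192\Delta+24\mu D_0^2}{\omega\eta_x}.$$
In particular, $\frac1T\sum_{t=1}^T\|\nabla M(x_t)\|^2\le\epsilon^2$ after
$$T=O\left(\frac{\Delta+\mu D_0^2}{\omega^2\epsilon^2}\Big(\ell_x+L\sqrt{\frac\rho\mu}+\frac{\ell_y\rho}\mu\Big)\right)$$
iterations.

For an $\ell$-smooth function of the form (2), the sum in parentheses is $O(\ell\sqrt\kappa)$. The stepsizes are then $\eta_x=\Theta(1/(\ell\sqrt\kappa))$ and $\eta_y=\Theta(\sqrt\kappa/\ell)$. The same is true whenever $\ell_y\le\sqrt{\ell\mu}$.

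### 4.2 Nonconvex-concave minimax problems

**Theorem 4.2.** Suppose Assumption 3.1 holds with $\mu=0$ and the stepsizes satisfy (5). Then, for every $T\ge1$,
$$\frac1T\sum_{t=1}^T\|\nabla M(x_t)\|^2\le\frac{192\Delta}{\omega\eta_xT}+\frac{448\rho D^2}{\omega\eta_yT}+256\rho^2D^2\,\frac{\eta_x}{\eta_y}.\tag{7}$$
Let $\epsilon^2\le4\rho\Delta$, and use (6) with $r=(32\rho D/\epsilon)^2$. Then the left side is at most $\epsilon^2$ after
$$T=O\left(\frac{\Delta}{\omega^2\epsilon^2}\Big(\ell_x+\frac{\rho LD}{\epsilon}+\frac{\ell_y\rho^2D^2}{\epsilon^2}\Big)\right)$$
iterations.

If $\epsilon^2>4\rho\Delta$, then $x_0$ is already $\epsilon$-stationary. No bound on $\|\nabla_xf\|$ is assumed.

When $f$ is affine in $y$, the last term vanishes and the complexity is $O(\epsilon^{-3})$. For small $\epsilon$, EG and OGDA then use
$$\eta_x=\frac{\epsilon}{1280\rho LD},\qquad\eta_y=\frac{4\rho D}{5L\epsilon}.$$

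The last term of (7) accounts for movement of the dual variable. It disappears when the multipliers are stable. Define the residual $\operatorname{res}(z)=\operatorname{dist}(0,F(z)+N_{\mathcal Z}(z))$, where $N_{\mathcal Z}$ is the normal cone.

**Assumption 4.3.** There is $\sigma>0$ such that, for all $z,z'\in\mathcal Z$,
$$\sigma\|y-y'\|\le\operatorname{res}(z)+\operatorname{res}(z')+\rho\|x-x'\|.$$

This holds for (2) if the Jacobian of $c$ has uniformly full row rank. It also holds for finite maxima whose active gradients are affinely independent at stationary points, under a boundedness condition (Proposition A.4). Strict complementarity, which [7] assumes to obtain $O(\epsilon^{-2})$ for Smoothed GDA, is not needed.

**Theorem 4.4.** Suppose Assumptions 3.1 and 4.3 hold with $\mu=0$. Let the stepsizes satisfy (5) and $\eta_y\ge\max\{\eta_x,\ 2400\rho/(\omega\sigma^2)\}$. Then
$$\sum_{t=1}^\infty\|\nabla M(x_t)\|^2\le\frac{1000}\omega\Big(\frac\Delta{\eta_x}+\frac{\rho D^2}{\eta_y}\Big),$$
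and $\operatorname{res}(z_t)\to0$. If $\ell_y=0$, such stepsizes always exist.

### 4.3 Discussion

**Key technical challenges.** The arguments of [1, 2] bound $\Phi(x_t)-f(x_t,y_t)$ by making $x_t$ slow enough for $y_t$ to track a maximizer. At our stepsizes the two variables can rotate around each other by a constant angle per iteration, so we do not try to prove tracking.

We compare each player with an exponentially weighted history instead. The regret of the dual player shows that the average past payoff nearly dominates the payoff of the past primal points against *any* dual point, including the current one. The regret of the primal player against its own past points then shows that this average nearly decreases. Nonconvexity costs a multiple of the variance of the past primal points, and discounting at rate $4\rho\eta_x$ pays for it.

**The role of optimism.** Both regret bounds contain discretization errors. For $\alpha>1/2$ these errors have a negative sum, up to an initial term. For $\alpha<1/2$ the method feeds energy into the rotation. The next section shows that the projection converts this energy into a bias.

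## 5 Stepsize-Independent Lower Bounds

The next two theorems cover GDA and every OGDA$_\alpha$ with $\alpha<1/2$. The initialization consists of both $z_{-1}$ and $z_0$, as in the upper bounds. GDA does not use $z_{-1}$. The proofs are in Appendix B.

**Theorem 5.1 (NC-SC).** Let $\alpha\in[0,1/2)$, $L^2\ge\rho\mu>0$ and $\epsilon^2\le\rho^2\mu\Delta/(100L^2)$. For all $\eta_x,\eta_y>0$, there are a function (2) satisfying Assumption 3.1 with $\ell_x=\rho$ and $\ell_y=\mu$, and an initialization satisfying (4) with $\mu D_0^2\le\Delta$, such that OGDA$_\alpha$ has
$$\|\nabla M(x_t)\|>\epsilon\qquad\text{for all }\ 1\le t\le\frac{(1-2\alpha)L^2\Delta}{8\mu\epsilon^2}.$$

**Theorem 5.2 (NC-C).** There is an absolute constant $c_0>0$ with the following property. Let $\alpha\in[0,1/2)$ and $\epsilon\le\min\{LD/4,\ (1-2\alpha)\sqrt{\rho\Delta}/210\}$. For all $\eta_x,\eta_y>0$, there are a function (2) satisfying Assumption 3.1 with $\ell_x=\rho$ and $\ell_y=\mu=0$, and an initialization satisfying (4), such that OGDA$_\alpha$ has
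$$\|\nabla M(x_t)\|>\epsilon\qquad\text{for all }\ 0\le t\le c_0\,\frac{(1-2\alpha)\rho L^2D^2\Delta}{\epsilon^4}.$$
If $\eta_x<2/\rho$, no convex combination of these iterates is $\epsilon$-stationary either.

The main instance is bilinear, with $\mathcal Y$ a three-dimensional ball. Two dual coordinates spiral outward, so the projection shrinks the whole dual vector by a fixed factor at each step. The third dual coordinate can withstand this shrinkage only if the matching primal coordinate stays away from its optimum. The displacement is proportional to $\eta_x$, and averaging does not remove it.

To see that the rates of Section 4 are optimal, we use the following result.

**Theorem 5.3 (Pan, Zheng and Li [5, Theorem 3.1]).** Let $0<\epsilon<\sqrt{8\ell\Delta/3}$. Consider $\ell$-smooth NC-C problems with $0\in\mathcal Y$, $\operatorname{diam}\mathcal Y\le D$ and $\Phi(0)-\inf\Phi\le\Delta$. Every deterministic first-order method started at the origin needs $\Omega\big(\ell\Delta\epsilon^{-2}(1+\ell D/\epsilon)\big)$ queries in the worst case to find $x$ with $\|\nabla\Phi_{1/2\ell}(x)\|\le\epsilon$.

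The instances that prove this theorem have the form $g(x)+\langle y,Ax\rangle$, with $x$ unconstrained and $\mathcal Y$ a Euclidean ball [5, Lemma 3.1 and Section 4]. They belong to the class (2).

**Corollary 5.4 (Optimality).** Consider the class (2) under Assumption 3.1 with $\ell_x=\rho$, and let $\epsilon^2\le\rho\Delta/2$. If $\mu>0$, assume $\mu D_0^2\le\Delta$. Up to absolute constants, EG and OGDA attain the optimal deterministic first-order complexity, which is
$$\Theta\left(\frac{\rho\Delta}{\epsilon^2}\Big(1+\frac{LD}\epsilon\Big)\right)\ \text{ if }\mu=0,\qquad\Theta\left(\frac{\rho\Delta}{\epsilon^2}\Big(1+\frac L{\sqrt{\rho\mu}}\Big)\right)\ \text{ if }\mu>0.$$

## 6 Conclusion

On nonconvex-linear minimax problems, unmodified EG and OGDA are optimal deterministic first-order methods, and GDA is polynomially slower. The transition occurs at correction ratio $1/2$.

Our optimality claim requires small dual curvature. For $\ell_y=\Theta(\ell)$ our bounds are $O(\epsilon^{-4})$ and $O(\kappa\epsilon^{-2})$. Our lower bounds concern simultaneous updates with constant stepsizes. We have not treated alternating updates, stepsize schedules, stochastic gradients or the critical ratio $\alpha=1/2$.

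---

# Appendix

## A Proofs of the Upper Bounds

**Proof sketch.** After rescaling, we prove a one-step regret inequality for each player (Lemma A.1). We sum the dual inequality with exponential weights (Lemma A.2). We then apply the primal inequality twice, against the past iterates and against a proximal point (Lemma A.3). The only remaining error is the spread of the past dual iterates, and each theorem bounds it differently.

**Normalization.** Substitute $x=\sqrt{\eta_x}\,\tilde x$ and $y=\sqrt{\eta_y}\,\tilde y$. The algorithms become the same algorithms with unit stepsizes. The quantity $\Delta$ is unchanged, and
$$\rho\to\eta_x\rho,\quad\mu\to\eta_y\mu,\quad D^2\to\frac{D^2}{\eta_y},\quad D_0^2\to\frac{D_0^2}{\eta_y},\quad\|\nabla M\|^2\to\eta_x\|\nabla M\|^2.\tag{8}$$
The new block constants are the three quantities in (5). Hence the new $F$ is $(\omega/20)$-Lipschitz and the new $\rho$ is at most $\omega/40$.

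We work in these variables, drop the tildes, and shift $f$ so that $\inf\Phi=0$. Put
$$B^2=\|z_0-\hat z\|^2+\|z_0-z_{-1}\|^2.$$
Since $M(x_0)=\Phi(\hat x)+\rho\|x_0-\hat x\|^2$, definition (4) gives
$$\Phi(\hat x)/\rho+B^2\le\Delta/\rho+D_0^2.\tag{9}$$
Sums without limits run over $t=1,\dots,T$.

### A.1 A one-step inequality

**Lemma A.1.** There are points $w_t=(p_t,q_t)$, vectors $u_t=(u_t^x,u_t^y)$, and functions $\nu_t:\mathcal Y\to[0,\infty)$ with $\nu_0=0$, such that the following hold with $d_t=\|z_t-w_{t-1}\|$.

(a) For all $t\ge1$, $x\in\mathbb R^m$ and $y\in\mathcal Y$, we have $\|x_t-p_t\|\le\|u_t\|$ and
$$\langle\nabla_xf(z_t),x_t-x\rangle\le\tfrac12\|p_{t-1}-x\|^2-\tfrac12\|p_t-x\|^2+\tfrac12\|u^x_t\|^2-\tfrac12\|x_t-p_{t-1}\|^2,\tag{10}$$
$$\begin{aligned}\langle\nabla_yf(z_t),y-y_t\rangle\le{}&\tfrac12\|q_{t-1}-y\|^2-\tfrac12\|q_t-y\|^2+\tfrac12\|u^y_t\|^2-\tfrac12\|y_t-q_{t-1}\|^2\\&+\tfrac12\nu_{t-1}(y)-\nu_t(y).\end{aligned}\tag{11}$$

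(b) $\|w_0-\hat z\|\le1.2B$ and $\sum\|u_t\|^2\le(1-\frac{2\omega}3)\sum d_t^2+2.2B^2/\omega$.

(c) $\sum\operatorname{res}(z_t)^2\le10\sum d_t^2+15B^2$.

*Proof for EG.* Let $w_t$ be as in (EG), and set $u_t=F(z_t)-F(w_{t-1})$ and $\nu_t=0$. The two projections and Young's inequality give
$$\begin{aligned}\langle F(z_t),w_t-z\rangle&\le\tfrac12\|w_{t-1}-z\|^2-\tfrac12\|w_t-z\|^2-\tfrac12\|w_t-w_{t-1}\|^2,\\ \langle F(w_{t-1}),z_t-w_t\rangle&\le\tfrac12\|w_{t-1}-w_t\|^2-\tfrac12\|z_t-w_t\|^2-\tfrac12\|z_t-w_{t-1}\|^2,\\ \langle u_t,z_t-w_t\rangle&\le\tfrac12\|u_t\|^2+\tfrac12\|z_t-w_t\|^2.\end{aligned}$$
Since $\mathcal Z$ is a product, these hold in each block separately. Adding them gives (10) and (11). The projection is nonexpansive, so $\|z_t-w_t\|\le\|u_t\|$.

Part (b) follows from $w_0=z_0$ and $\|u_t\|\le d_t/20$. Part (c) follows from $w_{t-1}-z_t+u_t\in F(z_t)+N_{\mathcal Z}(z_t)$.

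*Proof for OGDA$_\alpha$.* Let $\gamma=1-\alpha=(1-\omega)/2$. For $t\ge0$ put $\delta_t=z_t-z_{t-1}$ and $e_t=F(z_t)-F(z_{t-1})$. For $t\ge1$, the update rule gives
$$n_t:=-\delta_t-F(z_{t-1})-\alpha e_{t-1}\in N_{\mathcal Z}(z_t).$$
The primal block of $n_t$ is zero. So $\nu_t(y):=\langle n_t,z_t-z\rangle$ depends only on $y$, and it is nonnegative. Set $n_0=n_1$ and $\nu_0=0$, and for $t\ge0$ define
$$h_t=F(z_t)+n_t,\qquad u_t=\alpha e_t+\gamma h_t,\qquad w_t=z_t-u_t.$$
Substitution gives $u_0=\alpha^2e_0-\gamma\delta_1$ and, for $t\ge1$,
$$h_t=-\delta_t+e_t-\alpha e_{t-1},\qquad u_t=-\gamma\delta_t+e_t-\alpha\gamma e_{t-1}.\tag{12}$$
Since $h_t-h_{t-1}=e_t+n_t-n_{t-1}$, we have $w_{t-1}-w_t=h_t+\gamma(n_t-n_{t-1})$. Equivalently,
$$F(z_t)=w_{t-1}-w_t-(1+\gamma)n_t+\gamma n_{t-1}.$$
Take the inner product with $z_t-z$ in each block, and use the identity
$$\langle w_{t-1}-w_t,z_t-z\rangle=\tfrac12\|w_{t-1}-z\|^2-\tfrac12\|w_t-z\|^2+\tfrac12\|z_t-w_t\|^2-\tfrac12\|z_t-w_{t-1}\|^2.$$
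For $t=1$ the normal vectors contribute $-\nu_1(y)$. For $t\ge2$ they contribute at most $\gamma\nu_{t-1}(y)-(1+\gamma)\nu_t(y)$, because $\langle n_{t-1},\delta_t\rangle\le0$. As $0\le\gamma\le1/2$, this proves (a).

For (b), note that $\|e_0\|\le B/20$ and $\hat z=\mathcal P\big(\hat z-F(\hat z)-(2\rho(\hat x-x_0),0)\big)$. Nonexpansiveness gives $\|z_1-\hat z\|\le1.15B$, so $\|\delta_1\|\le2.15B$ and $\|u_0\|\le1.125B$. From $w_0=\alpha z_0+\gamma z_1-\alpha^2e_0$ we get $\|w_0-\hat z\|\le1.125B$.

Write $\mathbf u,\mathbf d,\boldsymbol\delta,\mathbf h$ for the $\ell_2$ norms of the corresponding sequences over $1\le t\le T$. Since $z_t-w_{t-1}=\delta_t+u_{t-1}$,
$$\boldsymbol\delta\le\mathbf d+\mathbf u+1.125B.$$
Let $k=\frac12-\frac\omega4\ge\frac14$. By (12) and $\alpha\gamma\le\frac14$,
$$\mathbf u\le\Big(\gamma+\frac\omega{16}\Big)\boldsymbol\delta+\frac B{80}\le k\,(\mathbf d+\mathbf u+1.2B).$$
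Since $k/(1-k)\le1-\frac{2\omega}3$, we obtain $\mathbf u\le(1-\frac{2\omega}3)(\mathbf d+1.2B)$. Now apply $(a+b)^2\le a^2/s+b^2/(1-s)$ with $s=1-\frac{2\omega}3$. This proves (b).

Finally, $\boldsymbol\delta\le2\mathbf d+2.325B$, so (12) gives $\mathbf h\le1.1\boldsymbol\delta+B/20\le2.2\mathbf d+2.7B$. Since $\operatorname{res}(z_t)\le\|h_t\|$, part (c) follows. ∎

### A.2 Key lemmas

Set $\beta=4\rho\le\omega/10$. Define expectations $\mathbb E_t$ over a random past point $z'=(x',y')$ by
$$\mathbb E_0\varphi(z')=\varphi(\hat z),\qquad\mathbb E_t\varphi(z')=(1-\beta)\mathbb E_{t-1}\varphi(z')+\beta\varphi(z_t).$$
The primal and dual spreads are
$$S_t=\tfrac12\mathbb E_t\|x'-p_t\|^2,\qquad K_t(y)=\tfrac12\mathbb E_t\|y'-y\|^2.$$
We also use a corrected payoff and its discounted average:
$$c_t=f(z_t)+\tfrac12\|u_t^y\|^2-(\tfrac12-\beta)\|y_t-q_{t-1}\|^2,$$
$$A_0=\Phi(\hat x)+\beta\|q_0-\hat y\|^2,\qquad A_t=(1-\beta)A_{t-1}+\beta c_t.$$

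**Lemma A.2 (Discounted dual regret).** For all $t\ge0$ and $y\in\mathcal Y$,
$$\mathbb E_tf(x',y)\le A_t+(2\beta-\mu)K_t(y).$$

*Proof.* Fix $y$ and let $Q_t=\frac12\|q_t-y\|^2+\nu_t(y)\ge0$. We show by induction that the inequality holds with $\beta Q_t$ added to its left side.

For $t=0$, add the two inequalities
$$f(\hat x,y)\le\Phi(\hat x)-\tfrac\mu2\|y-\hat y\|^2,\qquad\beta Q_0\le\beta\|q_0-\hat y\|^2+\beta\|\hat y-y\|^2.$$

For $t\ge1$, combine strong concavity with (11) and
$$\tfrac\beta2\|q_{t-1}-y\|^2\le\beta\|y_t-y\|^2+\beta\|y_t-q_{t-1}\|^2.$$
Since $\frac12\le1-\beta$, this gives
$$f(x_t,y)+Q_t\le c_t+(1-\beta)Q_{t-1}+\tfrac12(2\beta-\mu)\|y_t-y\|^2.$$
Multiply by $\beta$ and add $1-\beta$ times the induction hypothesis. ∎

Let $(\hat x_t,\hat y_t)=(\hat x(p_t),\hat y(p_t))$ and $G_t=\|\nabla M(p_t)\|=2\rho\|p_t-\hat x_t\|$. Define
$$\Gamma=\sum\Big[\frac{G_{t-1}^2}{16\rho}+\frac\omega3d_t^2+\frac\rho2S_{t-1}\Big],\qquad\mathcal K=\sum\big[K_{t-1}(y_t)+K_{t-1}(\hat y_{t-1})\big].$$

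**Lemma A.3 (Descent).** We have $\sum\|\nabla M(x_t)\|^2\le32\rho\Gamma$ and
$$\Gamma\le\frac6\omega\Big(\frac\Delta\rho+D_0^2\Big)+(2\beta-\mu)\Big(\mathcal K+\frac{K_T(\hat y_T)}{2\rho}\Big).\tag{13}$$

*Proof.* Weak convexity gives
$$f(z_t)\le f(x,y_t)+\langle\nabla_xf(z_t),x_t-x\rangle+\tfrac\rho2\|x-x_t\|^2.$$
Insert (10) and $\|x-x_t\|^2\le\frac32\|x-p_{t-1}\|^2+3\|x_t-p_{t-1}\|^2$. Since $\frac32\rho\le\beta$, every $x$ satisfies
$$c_t\le f(x,y_t)+\big(\tfrac12+\tfrac{3\rho}4\big)\|p_{t-1}-x\|^2-\tfrac12\|p_t-x\|^2+a_t,\tag{14}$$
where $a_t=\frac12\|u_t\|^2-(\frac12-\beta)d_t^2$.

*Comparison with the past.* By definition,
$$S_t=\tfrac{1-\beta}2\mathbb E_{t-1}\|x'-p_t\|^2+\tfrac\beta2\|x_t-p_t\|^2.$$
Hence $(1+\beta)S_t\le\frac12\mathbb E_{t-1}\|x'-p_t\|^2+\beta\|u_t\|^2$. Put $x=x'$ in (14), apply $\mathbb E_{t-1}$, and use Lemma A.2 at time $t-1$ with $y=y_t$. This gives
$$c_t-A_{t-1}+(1+\beta)S_t\le\big(1+\tfrac{3\rho}2\big)S_{t-1}+(2\beta-\mu)K_{t-1}(y_t)+a_t+\beta\|u_t\|^2.\tag{15}$$

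*Comparison with the proximal point.* Average (3) over $x=x'$ and use Lemma A.2. For every $t\ge0$ we get
$$M(p_t)\le A_t+2\rho S_t+(2\beta-\mu)K_t(\hat y_t).\tag{16}$$
The definition of $M$ also gives
$$f(\hat x_{t-1},y_t)\le M(p_{t-1})-\rho\|p_{t-1}-\hat x_{t-1}\|^2,$$
$$M(p_t)-M(p_{t-1})\le\rho\|p_t-\hat x_{t-1}\|^2-\rho\|p_{t-1}-\hat x_{t-1}\|^2.$$
Put $x=\hat x_{t-1}$ in (14), and use these two bounds and (16) at time $t-1$:
$$c_t-A_{t-1}+\frac{M(p_t)-M(p_{t-1})}{2\rho}\le2\rho S_{t-1}-\frac{G_{t-1}^2}{16\rho}+(2\beta-\mu)K_{t-1}(\hat y_{t-1})+a_t.\tag{17}$$

*Summation.* Define the potential
$$W_t=\frac{A_t+M(p_t)}{2\rho}+(1+\beta)S_t.$$
Because $\beta=4\rho$, we have $2(c_t-A_{t-1})=(A_t-A_{t-1})/(2\rho)$. Adding (15) and (17) therefore yields
$$\begin{aligned}W_t-W_{t-1}\le{}&-\frac{G_{t-1}^2}{16\rho}-\frac\rho2S_{t-1}+(1+\beta)\|u_t\|^2-(1-2\beta)d_t^2\\&+(2\beta-\mu)\big[K_{t-1}(y_t)+K_{t-1}(\hat y_{t-1})\big].\end{aligned}$$
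By Lemma A.1(b) and $\beta\le\omega/10$,
$$\sum\big[(1+\beta)\|u_t\|^2-(1-2\beta)d_t^2\big]\le-\frac\omega3\sum d_t^2+\frac{3B^2}\omega.$$
Thus $\Gamma\le W_0-W_T+3B^2/\omega+(2\beta-\mu)\mathcal K$.

From $M(p_0)\le\Phi(\hat x)+\rho\|p_0-\hat x\|^2$ we get
$$W_0\le\Phi(\hat x)/\rho+2\|w_0-\hat z\|^2\le\Phi(\hat x)/\rho+3B^2.$$
From (16) and $M\ge0$ we get $W_T\ge-(2\beta-\mu)K_T(\hat y_T)/(2\rho)$. Together with (9), these prove (13).

Finally, Lemma 3.3 gives $\|\nabla M(x_t)\|^2\le2G_{t-1}^2+8\rho^2d_t^2$, and the sum of the right sides is at most $32\rho\Gamma$. ∎

### A.3 Proofs of Theorems 4.1, 4.2 and 4.4

*Proof of Theorem 4.1.* The choice $r=8\rho/\mu$ makes the normalized $\mu$ equal to $2\beta$, so the last term of (13) vanishes. Hence
$$\sum\|\nabla M(x_t)\|^2\le\frac{192}\omega(\Delta+\rho D_0^2)$$
for every $T$. Undo the normalization with (8) and substitute (6). ∎

*Proof of Theorem 4.2.* Here $K_t(y)\le D^2/2$ and $D_0^2\le2D^2$. Lemma A.3 gives
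$$\sum\|\nabla M(x_t)\|^2\le\frac{192\Delta+448\rho D^2}\omega+256\rho^2D^2T,$$
which is (7) in the original variables.

Now take $r=(32\rho D/\epsilon)^2$ in the original variables. The last term of (7) equals $\epsilon^2/4$. Since $\epsilon^2\le4\rho\Delta$, the middle term is at most $2\Delta/(\omega\eta_xT)$. So $T\ge260\Delta/(\omega\eta_x\epsilon^2)$ suffices. ∎

*Proof of Theorem 4.4.* Since $\eta_y\ge\eta_x$, the normalized residual is at least $\sqrt{\eta_x}$ times the original one. So Assumption 4.3 holds in the normalized variables, with $\sigma$ replaced by $\sigma\sqrt{\eta_x\eta_y}$. In these variables, the hypothesis on $\eta_y$ gives $\tau:=3\beta/\sigma^2\le\omega/200$. For every $z\in\mathcal Z$,
$$2\beta K_{t-1}(y)\le\tau\,\mathbb E_{t-1}\big[\operatorname{res}(z')^2+\operatorname{res}(z)^2+\rho^2\|x'-x\|^2\big].$$
Apply this to $z_t$ and to $(\hat x_{t-1},\hat y_{t-1})$, whose residual is $G_{t-1}$. The distances satisfy
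$$\mathbb E_{t-1}\|x'-x_t\|^2\le4S_{t-1}+2d_t^2,\qquad\mathbb E_{t-1}\|x'-\hat x_{t-1}\|^2\le4S_{t-1}+\frac{G_{t-1}^2}{2\rho^2}.$$
Summing the geometric weights gives
$$\sum\mathbb E_{t-1}\operatorname{res}(z')^2\le\sum\operatorname{res}(z_t)^2+\operatorname{res}(\hat z)^2/\beta,$$
and $\operatorname{res}(\hat z)\le2\rho B$. With Lemma A.1(c), we obtain
$$2\beta\mathcal K\le\tau\Big(46B^2+\sum\big[31d_t^2+\tfrac32G_{t-1}^2+8\rho^2S_{t-1}\big]\Big)\le\tau\Big(46B^2+\frac{93}\omega\Gamma\Big)\le\frac{B^2}4+\frac\Gamma2.$$
Insert this in (13), and use (9), $D_0^2\le2D^2$ and $K_T\le D^2/2$. The result is
$$32\rho\Gamma\le(400\Delta+928\rho D^2)/\omega$$
for every $T$. By (8), this proves the stated bound. It also shows that $\sum_{t\ge1}d_t^2$ is finite, so $\operatorname{res}(z_t)\to0$ by Lemma A.1(c).

If $\ell_y=0$, admissible stepsizes are obtained by first choosing $\eta_y$ large and then $\eta_x$ small. ∎

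### A.4 Verifying Assumption 4.3

We return to the original variables. For a function (2), let $J$ be the Jacobian of $c$. Then
$$\|J(x)^\top(y-y')\|=\|\nabla_xf(x,y)-\nabla_xf(x,y')\|\le\operatorname{res}(z)+\operatorname{res}(z')+\ell_x\|x-x'\|.\tag{18}$$
If $\|J(x)^\top v\|\ge s\|v\|$ for all $x$ and $v$, Assumption 4.3 therefore holds with $\sigma=s\rho/\ell_x$.

**Proposition A.4.** Let $f(x,y)=\sum_iy_ic_i(x)$ satisfy Assumption 3.1, with $\mathcal Y$ the simplex. Suppose $\{z:\operatorname{res}(z)\le r_0\}$ is bounded for some $r_0>0$. Suppose also that, whenever $\operatorname{res}(x,y)=0$, the gradients $\nabla c_i(x)$ with $c_i(x)=\Phi(x)$ are affinely independent. Then Assumption 4.3 holds.

*Proof.* Otherwise there are $z_k,z_k'$ with
$$\operatorname{res}(z_k)+\operatorname{res}(z_k')+\rho\|x_k-x_k'\|<\|y_k-y_k'\|/k.$$
Along a subsequence, $z_k\to z^*$ and $x_k'\to x^*$. The normal cone has a closed graph, so $\operatorname{res}(z^*)=0$.

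A normal vector to the simplex at $y$ attains its largest entry at every index in the support of $y$. The residuals tend to zero, so for large $k$ both $y_k$ and $y_k'$ are supported on the indices active at $x^*$. The entries of $y_k-y_k'$ sum to zero. By affine independence and continuity, there is $s>0$ with $\|J(x_k)^\top(y_k-y_k')\|\ge s\|y_k-y_k'\|$ for large $k$. This contradicts (18). ∎

## B Proofs of the Stepsize-Independent Lower Bounds

This appendix uses the original variables. Let $\alpha\in[0,1/2)$ and $\bar\omega=1-2\alpha$. We identify $\mathbb C$ with $\mathbb R^2$.

### B.1 Useful lemmas

**Lemma B.1 (Small primal steps).** Let $\epsilon^2\le\rho\Delta/12$ and $\mu\ge0$. There is an instance (2) with $c=0$ and $\ell_x=\rho$, satisfying (4) with $D_0=0$, such that $\|\nabla M\|=2\epsilon$ on the convex hull of $\{x_t:t\le\Delta/(8\eta_x\epsilon^2)\}$.

*Proof.* Take $\mathcal Y=\{0\}$. Let $g(x)=\rho x^2/2$ for $|x|\le2\epsilon/\rho$, and $g(x)=2\epsilon|x|-2\epsilon^2/\rho$ otherwise. On $[3\epsilon/\rho,\infty)$ we have $g'=M'=2\epsilon$. Start at $x_{-1}=x_0=\Delta/(2\epsilon)$, so that $g(x_0)\le\Delta$. In the stated range of $t$,
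$$x_t=x_0-2\epsilon\eta_xt\ge\Delta/(4\epsilon)\ge3\epsilon/\rho.\qquad∎$$

**Lemma B.2.** Suppose $\Phi$ is convex, $\Phi(0)=0$ and $\Phi(x)\ge2\epsilon\|x\|$ for all $x$. Then $\|\nabla M(x)\|\ge2\epsilon$ whenever $\|x\|\ge\epsilon/\rho$.

*Proof.* If $\hat x(x)=0$, then $\nabla M(x)=2\rho x$. Otherwise $\nabla M(x)$ is a subgradient at $\hat x(x)\ne0$, so $\langle\nabla M(x),\hat x(x)\rangle\ge\Phi(\hat x(x))\ge2\epsilon\|\hat x(x)\|$. ∎

**Lemma B.3 (A rotating solution).** For every $\theta>0$ there are $\lambda\in\mathbb C\setminus\{1\}$ with $|\lambda|=1$, and $\chi\in[\bar\omega\theta^2,2\theta^2]$, such that, with $m_\lambda=1+\alpha-\alpha/\lambda$,
$$1+\frac{\theta^2m_\lambda^2}{1-\lambda}=(1+\chi)\lambda,\qquad|1-\lambda|^{-2}\le16+\frac2{\theta^2}.\tag{19}$$

*Proof.* Write $\lambda=e^{i\phi}$. For $\lambda\ne1$, the equation is equivalent to
$$\theta^2m_\lambda^2/\lambda=\chi(1-\lambda)+2(1-\cos\phi).$$
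Expanding $m_\lambda^2/\lambda=(1+\alpha)^2\lambda^{-1}-2\alpha(1+\alpha)\lambda^{-2}+\alpha^2\lambda^{-3}$ gives $\operatorname{Im}(m_\lambda^2/\lambda)=-k(\phi)\sin\phi$, where
$$k(\phi)=(1-2\alpha\cos\phi)(1+2\alpha-2\alpha\cos\phi).$$
On $[0,\pi/2]$ we have $\bar\omega\le k\le2$. Choosing $\chi=\theta^2k(\phi)$ matches the imaginary parts. The real parts match when
$$\theta^2\operatorname{Re}(m_\lambda^2/\lambda)-(\theta^2k(\phi)+2)(1-\cos\phi)=0.$$
The left side equals $\theta^2>0$ at $\phi=0$ and $\theta^2(2\alpha^2-1)-2<0$ at $\phi=\pi/2$. So it has a root in $(0,\pi/2)$.

Put $a=|1-\lambda|$. Since $|m_\lambda|\ge1$, the equation implies $\theta^2\le a(a+\chi)\le a^2+2\theta^2a$. Hence $a\ge1/4$ or $a^2\ge\theta^2/2$. ∎

### B.2 Proof of Theorem 5.1

If $\eta_x<\mu/(\bar\omega L^2)$, apply Lemma B.1.

Otherwise take
$$f(x,y)=L\operatorname{Re}(\bar xy)-\tfrac\mu2|y|^2\quad\text{on }\mathbb C\times\mathbb C.$$
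Then $\Phi(x)=L^2|x|^2/(2\mu)$, and $L^2\ge\rho\mu$ gives $\|\nabla M(x)\|\ge\frac23\rho|x|$.

The map $-HF$ is complex linear, and its eigenvalues solve $\zeta^2+\eta_y\mu\zeta+\eta_x\eta_yL^2=0$. Their reciprocals sum to $-\mu/(\eta_xL^2)\ge-\bar\omega$. So one eigenvalue satisfies $\operatorname{Re}(1/\zeta)\ge\alpha-\frac12$.

The map $\psi(a)=a/(1+a)$ sends the half-plane $\operatorname{Re}a\ge-\frac12$ into the closed unit disc. Hence $\xi\mapsto\psi(1/\zeta-\alpha\xi)$ maps that disc continuously into itself. By Brouwer's theorem it has a fixed point $\xi$. This point is neither $0$ nor $1$, and it satisfies
$$\frac1\zeta=\frac\xi{1-\xi}+\alpha\xi,\qquad\text{that is,}\qquad\frac1\xi-1=\zeta(1+\alpha-\alpha\xi).\tag{20}$$
Let $z_1$ be an eigenvector for $\zeta$, so that $\zeta x_1=-\eta_xLy_1$, and scale it to have $|x_1|=2\epsilon/\rho$. By (20), the sequence $z_t=\xi^{1-t}z_1$, $t\ge-1$, is a trajectory of OGDA$_\alpha$. For every $t\ge1$ it has $\|\nabla M(x_t)\|\ge4\epsilon/3$.

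It remains to check the initialization. We have $|x_0|,|x_{-1}|\le2\epsilon/\rho$, so
$$M(x_0)+\rho|x_0-x_{-1}|^2\le20\epsilon^2/\rho\le\Delta.$$
By (20), $|\xi\zeta|\le2$. Hence
$$|y_{-1}|\le|y_0|\le\frac{4\epsilon}{\rho\eta_xL}\le\frac{4\epsilon L}{\rho\mu},\qquad|\hat y|=\frac{L|\hat x|}\mu\le\frac{2\epsilon L}{\rho\mu}.$$
It follows that $\mu D_0^2\le100\epsilon^2L^2/(\rho^2\mu)\le\Delta$. ∎

### B.3 Proof of Theorem 5.2

Define the thresholds
$$\eta_x^*=\frac{200\epsilon^2}{\bar\omega\rho L^2D^2},\qquad\eta_y^*=\frac{2560\epsilon^2}{\bar\omega L^2\Delta}.$$
Four cases cover all stepsizes. In each instance $\inf\Phi=\Phi(0)=0$, so $M(x)\le\rho\|x\|^2$.

**Case 1: $\eta_x\le\eta_x^*$.** Lemma B.1 gives the claim for $t\le\bar\omega\rho L^2D^2\Delta/(1600\epsilon^4)$.

**Case 2: $\eta_x\ge2/\rho$.** Take $f=\rho x^2/2$, $\mathcal Y=\{0\}$ and $x_{-1}=x_0=2\epsilon/\rho$. With $a=\eta_x\rho\ge2$,
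$$|x_{t+1}|\ge(a+a\alpha-1)|x_t|-a\alpha|x_{t-1}|.$$
By induction $|x_t|$ is nondecreasing. So $|M'(x_t)|=\frac23\rho|x_t|>\epsilon$ for all $t$.

**Case 3: $\eta_x<2/\rho$ and $\eta_y\le\eta_y^*$.** Take
$$f=\tfrac\rho8x^2+bxy,\qquad\mathcal Y=[-D/2,D/2],\qquad b=4\epsilon/D\le L.$$
Then $\Phi(x)=\rho x^2/8+2\epsilon|x|$. Start at $z_{-1}=z_0=(8\epsilon/\rho,-D/2)$, so that $M(x_0)\le64\epsilon^2/\rho\le\Delta$.

The primal gradient $g_t=\rho x_t/4+by_t$ satisfies $g_{-1}=g_0=0$. With $a=\eta_x\rho/4\le\frac12$,
$$g_{t+1}=(1-a-a\alpha)g_t+a\alpha g_{t-1}+b(y_{t+1}-y_t).$$
The first two coefficients are nonnegative and sum to at most one. Therefore $|g_t|\le bP_t$, where $P_t=\sum_{s=1}^t|y_s-y_{s-1}|$. It follows that $\frac\rho4|x_t-x_0|\le2bP_t$.

As long as $P_t\le D/8$, we thus have $x_t\in[4\epsilon/\rho,12\epsilon/\rho]$ and $|y_{t+1}-y_t|\le72\eta_y\epsilon^2/(\rho D)$. By induction, $P_t\le D/8$ for all $t\le\rho D^2/(576\eta_y\epsilon^2)$. Lemma B.2 now gives the claim for
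$$t\le\frac{\bar\omega\rho L^2D^2\Delta}{576\cdot2560\,\epsilon^4}.$$

**Case 4: $\eta_x^*<\eta_x<2/\rho$ and $\eta_y>\eta_y^*$.** Set
$$R^2=\frac{50\epsilon^2}{\bar\omega\rho L^2\eta_x}\le\frac{D^2}4,\qquad b=\frac{5\epsilon}R=L\sqrt{\frac{\bar\omega\rho\eta_x}2}\le L.$$
Write $x=(u,s)$ and $y=(v,w)$ in $\mathbb C\times\mathbb R$. Let $\mathcal Y$ be the ball of radius $R$ about the origin, and let
$$f(x,y)=L\operatorname{Re}(\bar uv)+bs\big(w-\tfrac35R\big).$$
Its primal function satisfies the hypotheses of Lemma B.2, because
$$\Phi(x)=R\sqrt{L^2|u|^2+b^2s^2}-\tfrac35Rbs\ge\tfrac25Rb\|x\|=2\epsilon\|x\|.$$

Apply Lemma B.3 with $\theta^2=\eta_x\eta_yL^2$, and define for $t\ge-1$
$$v_t=\tfrac45R\lambda^t,\qquad w_t=\tfrac35R,\qquad u_t=\frac{\eta_xLm_\lambda}{1-\lambda}v_t,\qquad s_t=\frac{3\chi R}{5\eta_yb}.$$
This sequence is a trajectory of OGDA$_\alpha$. Indeed, the primal update sends $u_t$ to $u_t-\eta_xLm_\lambda v_t=\lambda u_t$ and leaves $s_t$ fixed. By (19), the dual update before projection is
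$$\big(v_t+\eta_yLm_\lambda u_t,\ w_t+\eta_ybs_t\big)=(1+\chi)(\lambda v_t,w_t).$$
Since $\|(\lambda v_t,w_t)\|=R$ and $\chi>0$, its projection is $(v_{t+1},w_{t+1})$.

The constant coordinate is
$$s_t=\frac\chi{\theta^2}\cdot\frac{6\epsilon}{\bar\omega\rho}\in\Big[\frac{6\epsilon}\rho,\frac{12\epsilon}{\bar\omega\rho}\Big].$$
Every convex combination of iterates has this same coordinate. By Lemma B.2, no such point is $\epsilon$-stationary, however long the method runs.

Finally, $|m_\lambda|\le2$ and (19) give
$$\rho|u_0|^2\le\frac{128\epsilon^2}{\bar\omega}\Big(16\eta_x+\frac2{\eta_yL^2}\Big).$$
Since $\|x_{-1}\|=\|x_0\|$,
$$M(x_0)+\rho\|x_0-x_{-1}\|^2\le5\rho\|x_0\|^2\le\frac{21200\,\epsilon^2}{\bar\omega^2\rho}+\frac{1280\,\epsilon^2}{\bar\omega\eta_yL^2}\le\Delta.$$
This verifies (4). The theorem holds with $c_0=1/(576\cdot2560)$. ∎

### B.4 Proof of Corollary 5.4

The upper bounds are Theorems 4.1 and 4.2 with $\omega=1$, $\ell_x=\rho$ and $\ell_y=\mu$.

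For $\mu=0$, take an instance $f_0$ from Theorem 5.3 with smoothness $\rho$ and dual diameter $LD/\rho$. Put $f(x,y)=f_0(x,Ly/\rho)$ on the correspondingly rescaled ball. This function has the same $\Phi$, coupling constant at most $L$ and dual diameter at most $D$. It therefore requires $\Omega(\rho\Delta\epsilon^{-2}(1+LD/\epsilon))$ queries.

For $\mu>0$, use this instance with accuracy $2\epsilon$, gap $7\Delta/8$ and $D=\epsilon/\sqrt{2\rho\mu}$. Let $f_\mu=f-\frac\mu2\|y\|^2$, with primal function $\Phi^\mu$. Then
$$0\le\Phi-\Phi^\mu\le\mu D^2/2\le\Delta/8.$$
So $f_\mu$ has gap at most $\Delta$, and $\mu D_0^2\le\Delta$.

At any point, the proximal objectives of $\Phi$ and $\Phi^\mu$ are both $\rho$-strongly convex. Adding their quadratic growth inequalities shows that their minimizers are at squared distance at most $\mu D^2/(2\rho)$. The envelope gradients thus differ by at most $D\sqrt{2\rho\mu}=\epsilon$.

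An $\epsilon$-stationary point for $f_\mu$ is therefore $2\epsilon$-stationary for $f$, and one query to $f$ simulates one query to $f_\mu$. Substituting $D$ in the previous bound completes the proof. ∎

## References

[1] P. Mahdavinia, Y. Deng, H. Li, M. Mahdavi. Tight analysis of extra-gradient and optimistic gradient methods for nonconvex minimax problems. NeurIPS, 2022. arXiv:2210.09382.

[2] T. Lin, C. Jin, M. I. Jordan. On gradient descent ascent for nonconvex-concave minimax problems. ICML, 2020. Extended version: arXiv:2408.11974.

[3] K. Thekumparampil, P. Jain, P. Netrapalli, S. Oh. Efficient algorithms for smooth minimax optimization. NeurIPS, 2019.

[4] T. Lin, C. Jin, M. I. Jordan. Near-optimal algorithms for minimax optimization. COLT, 2020.

[5] S. Pan, T. Zheng, J. Li. Optimal deterministic first-order oracle complexity for nonconvex-concave minimax optimization. arXiv:2609.14235, version of December 2026.

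[6] M. Zhang, Z. Xu, A. M.-C. So. A single-loop method with optimal leading-order oracle complexity for optimization and game stationarity in nonconvex–concave minimax optimization. arXiv:2609.17973, 2026.

[7] J. Zhang, P. Xiao, R. Sun, Z.-Q. Luo. A single-loop smoothed gradient descent-ascent algorithm for nonconvex-concave min-max problems. NeurIPS, 2020.

[8] J. Yang, A. Orvieto, A. Lucchi, N. He. Faster single-loop algorithms for minimax optimization without strong concavity. AISTATS, 2022.

[9] J. Li, M. Nagarajan, S. Pan, N. Zhang. Smoothing meets perturbation: unified and tight analysis for nonconvex-concave minimax optimization. arXiv:2602.14185, 2026.

[10] G. M. Korpelevich. The extragradient method for finding saddle points and other problems. Ekonomika i Matematicheskie Metody, 1976.

[11] L. D. Popov. A modification of the Arrow–Hurwicz method for search of saddle points. Mathematical Notes, 1980.

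[12] Y. Malitsky, M. K. Tam. A forward-backward splitting method for monotone inclusions without cocoercivity. SIAM J. Optim., 2020.

[13] A. Rakhlin, K. Sridharan. Optimization, learning, and games with predictable sequences. NeurIPS, 2013.

[14] A. Mokhtari, A. Ozdaglar, S. Pattathil. A unified analysis of extra-gradient and optimistic gradient methods for saddle point problems: proximal point approach. AISTATS, 2020.

[15] G. Zhang, Y. Yu. Convergence of gradient methods on bilinear zero-sum games. ICLR, 2020.

[16] J. Chae, K. Kim, D. Kim. Two-timescale extragradient for finding local minimax points. ICLR, 2024.

[17] Q. Wu, Z. Gu, J. Yang. Lower bounds for nonconvex-concave minimax optimization. arXiv:2609.14233, 2026.

[18] A. Chambolle, T. Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. J. Math. Imaging Vision, 2011.

[19] E. Y. Hamedani, N. S. Aybat. A primal-dual algorithm with line search for general convex-concave saddle point problems. SIAM J. Optim., 2021.

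[20] D. Drusvyatskiy, C. Paquette. Efficiency of minimizing compositions of convex functions and smooth maps. Math. Program., 2019.

[21] X. Zhang, N. S. Aybat, M. Gürbüzbalaban. SAPD+: an accelerated stochastic method for nonconvex-concave minimax problems. NeurIPS, 2022.

[22] On the Chambolle–Pock method for weakly convex-strongly concave problems. arXiv:2612.33527, 2026.

[23] K. Ahn, A. Cutkosky. Adam with model exponential moving average is effective for nonconvex optimization. NeurIPS, 2024.

[24] D. Davis, D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. SIAM J. Optim., 2019.
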